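# Meeting Group Quotas with Prescribed Frequencies in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Yuan and Mensah-Boateng showed that a monotone submodular function can be maximized within a factor $1-1/e$ over lotteries that meet group quotas in expectation. Such a lottery may miss a quota in every round. We ask what is achievable when each group must instead meet its quota with a prescribed probability. For nested groups, the answer depends on the depth $d$ of the hierarchy. Let $q_0=1$ and $q_{h+1}=1-e^{-q_h}$. For fixed $d$ and $\varepsilon$, we give a polynomial-time $(q_{d+1}-\varepsilon)$-approximation that attains every prescribed probability up to a factor $1-\varepsilon$. We prove that $q_{d+1}$ cannot be improved with polynomially many value queries. The optimal ratio is therefore the probability that a critical Poisson branching process survives for $d+1$ generations. We also give an algorithm that attains all probabilities exactly and whose ratio is more than half of the optimal one at every depth.

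## 1 Introduction

Submodular functions model the value of a selection whose items partly substitute for one another, as in recommendation, summarization and committee selection. When items belong to groups, a common fairness requirement is that the number of items taken from group $V_t$ lie in an interval $[\alpha_t,\beta_t]$. If at most $b$ items may be selected, no single set may be able to satisfy every group. Tang, Yuan and Mensah-Boateng [1] therefore select a random set and impose the intervals on the *expected* counts. They obtain the ratio $1-1/e$, however the groups overlap.

An expected count does not say how often a quota is met. Suppose a page shows six products from three groups of sellers, and a group needs three products on the page to be noticed. No page serves all three groups, but a lottery can serve each group in two rounds out of three. That lottery shows two products per group on average. So does the page that always shows two products from each group, and that page never serves anyone.

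We keep the items, groups, quotas and lotteries of [1], and require that

$$\Pr\big[\alpha_t\le |S\cap V_t|\le\beta_t\big]\ \ge\ p_t\qquad\text{for every group }t .$$

Here $p_t$ is the long-run fraction of rounds in which the quota of group $t$ must be met. For disjoint groups, $1-1/e$ is achievable both when quotas hold in every round [3] and when they hold on average [1]. It is natural to expect the same ratio for prescribed frequencies. We show that this is false, and we determine the ratio for groups that form a hierarchy, such as regions divided into cities.

### 1.1 Our Contributions

Define

$$q_0=1,\qquad q_{h+1}=1-e^{-q_h},\qquad \kappa_d=\frac{1}{d+e/(e-1)} .$$

The number $q_h$ is the probability that a Galton–Watson process with Poisson(1) offspring reaches generation $h$, and $q_h\sim 2/h$. Our results hold for every fixed depth $d$ and any number of groups. The bound $|S|\le b$ is never violated.

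- **Hardness.** No algorithm making polynomially many value queries beats $q_{d+1}$ by a constant. This holds with lower quotas only, and even if the frequencies may be missed by a sufficiently small constant fraction (Theorem 1).
- **A matching algorithm.** We achieve $q_{d+1}-\varepsilon$ in polynomial time, with frequencies at least $(1-\varepsilon)p_t$ (Theorem 2). If the frequencies are feasible with a constant margin, the same ratio holds with no violation (Corollary 1).
- **A feasible algorithm.** On every feasible instance, we achieve $\kappa_d-\varepsilon$ with no violation (Theorem 3). For all $d$ we have $\kappa_d>q_{d+1}/2$.

| Depth $d$ | 1 (disjoint groups) | 2 | 3 | $d\to\infty$ |
|---|---|---|---|---|
| Quotas in expectation [1] | 0.632 | 0.632 | 0.632 | 0.632 |
| Frequencies up to $1-\varepsilon$ (tight) | 0.468 | 0.374 | 0.312 | $\sim 2/d$ |
| Exact frequencies (achieved) | 0.387 | 0.279 | 0.218 | $\sim 1/d$ |

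### 1.2 Additional Related Works

Quotas that hold in every round are studied in [3,4]. The closest work on lotteries, besides [1], is that of Tang and Yuan [2]. They reduce constraints on expected group utilities to a pricing problem, and we use their reduction. Their results for submodular maximization need modular or submodular group utilities. The indicator of meeting a quota $\alpha_t\ge2$ is neither. The chance constraints of [6] concern random item weights rather than random selections.

Some restriction on overlap is needed. With two crossing partitions and all $p_t=1$, our problem contains submodular maximization over bipartite perfect matchings. Chekuri et al. [5] rule out a constant ratio for that problem, assuming the projection games conjecture and that NP has no subexponential Las Vegas algorithms.

We borrow several techniques.

- It is known that a $\rho$-approximate greedy step yields the ratio $1-e^{-\rho}$ [7,8]. Section 3 combines this with Feldman's distorted objective [9] and with the enumeration and rounding of Kulik, Shachnai and Tamir [10]. The additional task is to produce an exact count at every level while keeping the rewards of all lower levels.
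- Section 4 combines greedy dynamic programming, introduced by Mizrachi et al. [11], with the analysis of residual random greedy [12].
- Each level of our hard instance is a hidden-partition function in the style of Mirrokni, Schapira and Vondrák [13]. Amplifying hardness along a tree is familiar from [14], and tree compositions of hidden-partition functions also appear in streaming lower bounds [15]. In our instance, the frequencies force the algorithm to pay at every level.

## 2 Preliminaries and Problem Statement

Let $V$ be a set of $n$ items. A *utility function* is a monotone submodular function with value $0$ on the empty set. We write $g(T\mid R)=g(T\cup R)-g(R)$. The objective $f$ is a utility function given by a value oracle. Its values and all other data are rationals of polynomial length.

We use one standard fact. Let $O$ be the union of disjoint sets $O_c$, listed in any order, and let $g_c$ be the marginal value of $O_c$ given its predecessors. Then, for every index set $D$,

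$$\sum_c g_c=g(O),\qquad g\Big(\bigcup_{c\in D}O_c\Big)\ge\sum_{c\in D}g_c. \tag{1}$$

In particular, keeping each $O_c$ with probability at least $p$ retains expected value at least $p\,g(O)$.

The groups $V_1,\dots,V_m$ are nonempty and *laminar*: any two are disjoint or nested. The *depth* $d$ is the largest number of distinct groups containing one item. Let $\mathcal F=\{S\subseteq V:|S|\le b\}$, and let $I_t(S)$ be the indicator of $\alpha_t\le|S\cap V_t|\le\beta_t$. Our problem is the following.

> **Problem Q.** Maximize $\sum_{S\in\mathcal F}x_Sf(S)$ subject to
> $$\sum_{S\in\mathcal F}x_SI_t(S)\ge p_t\quad\forall t\in[m],\qquad \sum_{S\in\mathcal F}x_S=1,\qquad x\ge0 .$$

We assume that **Q** is feasible and denote its optimum by $OPT$. A lottery on $\mathcal F$ is *$\sigma$-fair* if it meets each quota $t$ with probability at least $\sigma p_t$.

Since $1-e^{-x}\le x/(1+x/2)$ for $x\geq 0$, we have $1/q_{h+1}\ge1/q_h+1/2$. Hence $1/q_{d+1}\ge e/(e-1)+d/2$, which gives $q_{d+1}<2\kappa_d$.

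### 2.1 Hardness

The lower bound applies even to algorithms that only draw one set from their lottery.

**Theorem 1.** *Fix $d\ge1$, $\varepsilon>0$ and $\delta\in[0,1]$. For infinitely many $n$, there are groups of depth $d$, lower quotas, feasible frequencies and a bound $b$ with the following property. Suppose an algorithm makes at most $\exp(c_0n^{1/(d+1)})$ queries, where $c_0=c_0(d,\varepsilon)>0$, and for every utility function outputs a random set $S\in\mathcal F$ whose law is $(1-\delta)$-fair. Then for some $f$,*

$$\mathbb E f(S)\le(q_{d+1}+d\delta+\varepsilon)\,OPT .$$

*Proof:* Let $\tau>0$ be small, let $s=\lceil2\ln(1/\tau)/\tau\rceil$, and let $k$ be large. The items are the $n=(sk)^{d+1}$ leaves of a complete $sk$-ary tree of height $d+1$. We identify a node with the set of leaves below it. Each node $v$ of height $h\in\{1,\dots,d\}$ is a group, with

$$\alpha_v=k^h,\qquad\beta_v=|v|,\qquad p_v=s^{-(d+1-h)} .$$

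Set $b=k^{d+1}$.

*The function.* Independently at each internal node, partition the children uniformly at random into $s$ classes of size $k$. Define

$$u(y)=\begin{cases}e^{-y},&0\le y\le\tau,\\ \max\{0,\ e^{-\tau}(1+\tau-y)\},&y\ge\tau.\end{cases}$$

This function is convex and nonincreasing. It satisfies $0\le u(y)\le e^{-y}$, and $u(y)\le1+\tau-y$ on $[0,1]$. For a leaf $v$, let $f_v(S)=|S\cap v|$. For an internal node, let

$$f_v(S)=\min\Big\{1-\tau,\ 1-\prod_{a=1}^su(y_a)\Big\},\qquad y_a=\frac1k\sum_{c\in\text{class }a}f_c(S).$$

Let $f$ be the function at the root.

Each $f_v$ is a utility function, by induction. Adding an item raises a single $y_a$, by an amount $\Delta\ge0$ that is nonincreasing in $S$. Before truncation, the gain is $(u(y_a)-u(y_a+\Delta))\prod_{a'\ne a}u(y_{a'})$. Every factor is nonnegative and nonincreasing in $S$. Truncation preserves monotonicity and submodularity.

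*A good lottery.* Select the root, and let each selected internal node select the children in one uniformly random class. Output the selected leaves. A group $v$ of height $h$ is selected with probability $p_v$, and it then contains $k^h$ selected leaves. So this lottery is feasible. Since $1-u(y)\ge y-\tau$, a selected node of height $h$ has $f_v\ge1-h\tau$. Therefore

$$OPT\ge1-(d+1)\tau. \tag{2}$$

*The classes are hidden.* Define $\bar f_v=f_v$ at the leaves, and at internal nodes let

$$\bar f_v(S)=\min\{1-\tau,\ 1-e^{-Y_v}\},\qquad Y_v=\frac1k\sum_{c\text{ child of }v}\bar f_c(S).$$

The root function $\bar f$ does not depend on the classes.

Fix $S$. Call $v$ *bad* if $Y_v<\ln(1/\tau)$ and the average of $\bar f_c(S)$ over some class exceeds $\tau$. When $Y_v<\ln(1/\tau)$, each class average has mean $Y_v/s\le\tau/2$. By Hoeffding's inequality for sampling without replacement, some node is bad with probability at most $\zeta=ns\,e^{-k\tau^2/2}$.

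If no node is bad, then $f_v(S)=\bar f_v(S)$ for all $v$, by induction. Indeed, if $Y_v\ge\ln(1/\tau)$, both values are $1-\tau$. Otherwise all $y_a\le\tau$, so $\prod_au(y_a)=e^{-Y_v}$.

Suppose the algorithm makes at most $Q$ queries. Fix its coins and run it on $\bar f$. With probability at least $1-(Q+1)\zeta$, the two functions agree on all its queries and on its output, in which case the run on $f$ is identical. Thus the output $S$ on $f$ satisfies

$$\mathbb Ef(S)\le\mathbb E\bar f(S)+(Q+1)\zeta. \tag{3}$$

*Fair lotteries have small $\bar f$-value.* For a node $v$ of height $h$, let $w_v=|S\cap v|/k^h$. Call a group $v$ *deficient* if $w_v<1$, and set

$$e_v=k^{-h}\sum_{\text{deficient groups }v'\subsetneq v}|S\cap v'| .$$

We claim that, for $h\ge1$,

$$\bar f_v(S)\le1-e^{-q_{h-1}w_v}+e_v. \tag{4}$$

For $h=1$ this holds because $Y_v=w_v$. Let $h\ge2$, and let $c$ be a child of $v$. If $w_c\ge1$, concavity gives $1-e^{-q_{h-2}w_c}\le q_{h-1}w_c$. If $w_c<1$, the same expression is at most $w_c$. Summing (4) over the children gives $Y_v\le q_{h-1}w_v+e_v$. The claim follows because $1-e^{-x}$ is increasing and 1-Lipschitz on $x\ge0$.

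At the root, (4) gives $\bar f(S)\le q_{d+1}+e_V$. By $(1-\delta)$-fairness, the expected number of items of $S$ in non-deficient groups of height $h$ is at least

$$(sk)^{d+1-h}\cdot(1-\delta)s^{-(d+1-h)}\cdot k^h=(1-\delta)b .$$

The deficient groups of that height therefore hold at most $\delta b$ items in expectation. Summing over the $d$ heights gives $\mathbb Ee_V\le d\delta$.

Now take $Q\le e^{k\tau^2/4}$, so that $(Q+1)\zeta\to0$ as $k\to\infty$. For small $\tau$ and large $k$, inequalities (2) and (3) give the theorem for some choice of the classes. $\Box$

### 2.2 Reduction to a Pricing Problem

Arrange the groups in a tree under an added root $V$, with the items as separate leaves. Equal groups share a node. The root has height at most $d+1$.

Given prices $z\in\mathbb R^m_{\ge0}$, a node $v$ and a set $S\subseteq v$, the *reward* $\Phi_v(S)$ is the sum of $z_tI_t(S)$ over the groups in the subtree of $v$. For an internal node,

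$$\Phi_v(S)=\varphi_v(|S|)+\sum_{c\text{ child of }v}\Phi_c(S\cap c),\qquad\varphi_v\ge0. \tag{5}$$

**Definition 1.** Let $\rho,\sigma\in(0,1]$ be constants. A *$(\rho,\sigma)$-oracle* for $v$ is a randomized polynomial-time algorithm that receives prices $z$, a utility function $g$ on $v$, and a count $0\le k\le|v|$. It returns $S\subseteq v$ with $|S|=k$ such that

$$\mathbb E[g(S)+\Phi_v(S)]\ge\rho\,g(O)+\sigma\,\Phi_v(O)\qquad\text{for all }O\subseteq v\text{ with }|O|=k .$$

A leaf has a trivial $(1,1)$-oracle. Once $k$ is given, the term $\varphi_v(k)$ in (5) is a nonnegative constant, so we omit it when constructing an oracle for $v$.

The next lemma is the ellipsoid argument of [1,2]. We include a proof because our oracles give guarantees only in expectation, and because we want no additive error.

**Lemma 1.** *Suppose the root has a $(\rho,\sigma)$-oracle, and fix $0<\eta<\min\{\rho,\sigma\}$. Let $\sigma'=\sigma-\eta(1-\sigma)$. In polynomial time and with probability at least $1-2^{-n}$, one can compute a $\sigma'$-fair lottery of utility at least $(\rho-\eta)OPT$. In particular, the lottery is feasible if $\sigma=1$.*

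*Proof:* Write $\Phi=\Phi_V$ and $\rho'=\rho-\eta/2$. We first show how to find, with exponentially small failure probability, a set $A\in\mathcal F$ with

$$f(A)+\Phi(A)\ge\rho'f(O)+\sigma'\Phi(O)\qquad\forall O\in\mathcal F. \tag{6}$$

For each $k\le\min\{b,n\}$ and each $\theta\in\{0\}\cup\{nf(\{i\}):i\in V\}$, call the oracle with $g=\min\{f,\theta\}$. Let $X=g(S)+\Phi(S)$ for its output $S$. Let $U$ be the maximum of $\rho g+\sigma\Phi$ over $k$-sets. Then

$$\mathbb EX\ge U\qquad\text{and}\qquad X\le U+\Delta,\quad\text{where }\Delta=\theta+(1/\sigma-1)U .$$

Put $\xi=\eta\sigma/(2n)$. By Markov's inequality, $X\ge U-\xi\Delta$ with probability at least $\xi/(1+\xi)$. Repeat each call polynomially many times, and let $A$ maximize $f+\Phi$ over all outputs.

Given $O$, take $k=|O|$ and a listed $\theta$ with $f(O)\le\theta\le nf(O)$. Then $g(O)=f(O)$, and

$$U-\xi\Delta\ge\Big(1-\frac{\eta(1-\sigma)}2\Big)\big(\rho f(O)+\sigma\Phi(O)\big)-\frac{\eta\sigma}2f(O).$$

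This implies (6).

For a number $\Lambda$, consider the following system in $(z,w)$:

$$z\ge0,\qquad w-\sigma'\sum_tp_tz_t\le\Lambda,\qquad w\ge f(S)+\sum_tz_tI_t(S)\quad\forall S\in\mathcal F .$$

Suppose $\Lambda<\rho'OPT$ and $(z,w)$ satisfies the first two conditions. Averaging (6) over an optimal lottery gives

$$f(A)+\Phi(A)\ge\rho'OPT+\sigma'\sum_tp_tz_t>w .$$

So we can separate every point. The ellipsoid method [16] then finds a polynomial-size family $\mathcal F'\subseteq\mathcal F$ whose constraints already make the system infeasible. By LP duality, some $\sigma'$-fair lottery on $\mathcal F'$ has utility greater than $\Lambda$. We find it by linear programming.

The value $OPT$ has polynomial bit length. We may therefore try $\Lambda=-1$ and polynomially many powers of $1+\eta/2$, abandon any run in which separation fails, and return the best lottery found. Its utility is at least $\rho'OPT/(1+\eta/2)\ge(\rho-\eta)OPT$. $\Box$

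## 3 A Near Feasible Algorithm with the Optimal Ratio

We construct oracles from the leaves upward. The following lemma is one step of the construction.

**Lemma 2.** *Suppose every child of $v$ has a $(\rho,\sigma)$-oracle. Then for every fixed $\eta\in(0,1)$, the node $v$ has a $\big((1-\eta)(1-e^{-\rho}),\,(1-\eta)\sigma\big)$-oracle.*

### 3.1 Algorithm Design

The output must have exactly $k$ items, and changing the count of a child by one can destroy its reward. We handle this by replacing the equality with two packing constraints.

A *partial solution* consists of a set $D$ of children and a set $T_c\subseteq c$, possibly empty, for each $c\in D$. Its *value* is $g(\bigcup_{c\in D}T_c)+\sum_{c\in D}\Phi_c(T_c)$. The *load* of $T_c$ is the vector $(|T_c|,\,|c|-|T_c|)$, which counts both accepted and rejected items. A partial solution *fits* if its total load is at most $(k,\,|v|-k)$.

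Fitting is equivalent to

$$0\le k-\sum_{c\in D}|T_c|\le\sum_{c\notin D}|c| .$$

A fitting partial solution can therefore be completed to a $k$-set using only children outside $D$. Completion does not decrease the value, since $g$ is monotone and rewards are nonnegative.

Let $\bar\rho=1-e^{-\rho}$. Choose a constant $\gamma\le\eta\min\{\bar\rho,\sigma\}/14$ with $1/\gamma$ an integer, and set

$$J=2/\gamma^5,\qquad L=n^2/\gamma,\qquad a_r=(1-\rho/L)^{L-r}.$$

**Enumeration.** Guess a set $H$ of at most $J$ children, together with counts $(k_c)_{c\in H}$ whose total load fits. Let $(K_1,K_2)$ be the remaining capacity. The *allowed pairs* are:

- $(c,k_c)$ for $c\in H$;
- $(c,j)$ for $c\notin H$ and $0\le j\le|c|$, provided $j\le\gamma^4K_1$ and $|c|-j\le\gamma^4K_2$.

Let $B$ be the polytope of vectors $y\ge0$, indexed by allowed pairs, with

$$\sum_jy_{c,j}\le1\quad\forall c,\qquad\sum_{c\notin H}\sum_jy_{c,j}\,(j,\,|c|-j)\le(1-\gamma)(K_1,K_2).$$

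**Continuous greedy.** Round $r\in[L]$ produces a vector $y^r\in B$ and a set $T^r_{c,j}$ for each allowed pair. Together, the rounds define a random partial solution. Each child $c$ independently draws a uniform $r_c\in[L]$. It then picks $T^{r_c}_{c,j}$ with probability $y^{r_c}_{c,j}$, and stays outside $D$ with the remaining probability. Let $R_r$ be the union of the sets picked by children with $r_c\le r$. Its law is determined by the first $r$ rounds.

Round $r$ has three steps.

1. Draw polynomially many independent copies of $R_{r-1}$. Let $\hat g_r$ be the average of $g(\cdot\mid R)$ over these copies. This is a utility function.
2. For each allowed pair $(c,j)$, call the oracle of $c$ with function $a_r\hat g_r$ and count $j$. Let $T^r_{c,j}$ be its output.
3. Choose $y^r\in B$ to maximize $W_r=\sum_{c,j}y^r_{c,j}\big(a_r\hat g_r(T^r_{c,j})+\Phi_c(T^r_{c,j})\big)$.

**Rounding.** Draw the random partial solution. Complete it if it fits, and otherwise take an arbitrary $k$-set. Return the best set over all guesses.

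### 3.2 Performance Analysis

*Proof of Lemma 2:* There are $n^{O(J)}$ guesses, so the running time is polynomial. Let $O$ maximize $\bar\rho g+\sigma\Phi_v$ over $k$-sets, and let $U$ be this maximum. Let $M$ be the maximum of $g+\Phi_v$ over $k$-sets. Then

$$U\le M\le U/\min\{\bar\rho,\sigma\}.$$

Every fitting partial solution has value at most $M$. It suffices to find one guess whose expected output value is at least $U-14\gamma M$.

*The guess.* Put $O_c=O\cap c$, and give child $c$ the weight $\bar\rho g_c+\sigma\Phi_c(O_c)$, with $g_c$ as in (1). The weights sum to $U$. Let $H$ consist of the $J$ heaviest children, or of all children if there are fewer, and let $k_c=|O_c|$.

The loads of the other sets $O_c$ sum to $(K_1,K_2)$. Hence at most $2/\gamma^4$ pairs $(c,|O_c|)$ are not allowed, and each of these children has weight at most $U/J$. Let $D^*$ be the set of children whose pair is allowed. Put $O'=\bigcup_{c\in D^*}O_c$ and $\Phi'=\sum_{c\in D^*}\Phi_c(O_c)$. By (1),

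$$\bar\rho\,g(O')+\sigma\Phi'\ge(1-\gamma)U. \tag{7}$$

*One round.* Let $F_r=\mathbb Eg(R_r)$, where the expectation includes the coins of the algorithm. The vector with entries $1-\gamma$ on the pairs $(c,|O_c|)$ for $c\in D^*$, and zero elsewhere, lies in $B$. Moreover,

$$\mathbb E\sum_{c\in D^*}\hat g_r(O_c)\ge\mathbb E\hat g_r(O')\ge g(O')-F_{r-1}.$$

The guarantees of the children's oracles therefore give

$$\mathbb EW_r\ge(1-\gamma)\big(\rho a_r\,g(O')+\sigma\Phi'\big)-\rho a_rF_{r-1}. \tag{8}$$

Given the first $r-1$ rounds, let $\tilde g_r(T)=\mathbb E\,g(T\mid R_{r-1})$. A set $T\subseteq c$ with $(c,|T|)$ allowed fits by itself, so $0\le g(T\mid R)\le M$ for all $R$. There are at most $2^n$ such sets. By Hoeffding's inequality and a union bound, $\mathrm{poly}(n/\gamma)$ samples ensure

$$\mathbb E\max_T|\hat g_r(T)-\tilde g_r(T)|\le\gamma M/n. \tag{9}$$

Now fix the outcomes of all rounds. Since $g(R_r)\ge g(R_{r-1})$, we may bound the expected increase using only the disjoint events that exactly one child draws $r$. Condition on child $c$ drawing $r$ and picking $T$. The other children's contribution to $R_{r-1}$ is independent of this choice. By submodularity, the expected marginal value of $T$ on that contribution is at least $\tilde g_r(T)$. Another child draws $r$ with probability at most $n/L$, and discarding that event loses at most $nM/L=\gamma M/n$. Using (9) and $\sum_{c,j}y^r_{c,j}\le n$, we obtain

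$$F_r-F_{r-1}\ge\frac1L\Big(\mathbb E\sum_{c,j}y^r_{c,j}\,\hat g_r(T^r_{c,j})-2\gamma M\Big). \tag{10}$$

Let $P_r=\frac1L\mathbb E\sum_{c,j}y^r_{c,j}\Phi_c(T^r_{c,j})$ be the expected reward from round $r$. Since $a_{r-1}=(1-\rho/L)a_r$ and $a_r\le1$, inequalities (8) and (10) give

$$a_rF_r-a_{r-1}F_{r-1}+P_r\ge\frac1L\Big((1-\gamma)\big(\rho a_r\,g(O')+\sigma\Phi'\big)-2\gamma M\Big).$$

Sum over $r$, and use $\sum_r\rho a_r/L=1-(1-\rho/L)^L\ge\bar\rho$ and (7). The random partial solution has expected value

$$F_L+\sum_rP_r\ge(1-\gamma)^2U-2\gamma M\ge U-4\gamma M. \tag{11}$$

*Outcomes that do not fit.* Again fix the outcomes of all rounds. For $i=1,2$, let $\lambda_i$ be the $i$-th coordinate of the load picked outside $H$, divided by $K_i$. If $K_i=0$, that load is zero and we set $\lambda_i=0$.

Each $\lambda_i$ is a sum of independent variables in $[0,\gamma^4]$. Its mean is at most $1-\gamma$, so its variance is at most $\gamma^4$. The partial solution fits whenever $\lambda_1,\lambda_2\le1$. By Chebyshev's inequality, it fails to fit with probability at most $2\gamma^2$.

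Every outcome splits into at most $2+2\lambda_1+2\lambda_2$ fitting partial solutions. To see this, put the picks from $H$ in one part. Add the other picks one at a time to further parts, closing a part once either normalized load reaches $1/2$. By subadditivity, the value of the outcome is at most $(2+2\lambda_1+2\lambda_2)M$.

Since $\mathbb E\lambda_i^2\le1+\gamma^4$, this bound has $L^2$-norm at most $7M$. By Cauchy–Schwarz, the outcomes that do not fit contribute at most $7M\sqrt{2\gamma^2}\le10\gamma M$ to (11). The expected output value is thus at least $U-14\gamma M\ge(1-\eta)U$. $\Box$

**Theorem 2.** *For fixed $d$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a $(1-\varepsilon)$-fair lottery of utility at least $(q_{d+1}-\varepsilon)OPT$.*

*Proof:* By concavity, $1-e^{-\mu q}\ge\mu(1-e^{-q})$ for $\mu\in[0,1]$. Lemma 2 and induction then give a $\big((1-\eta)^hq_h,\,(1-\eta)^h\big)$-oracle for every node of height at most $h$. The recursion has constant depth, so it runs in polynomial time. Apply Lemma 1 at the root with $\eta$ small enough. $\Box$

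**Corollary 1.** *Suppose the frequencies $(1+\mu)p_t$ are feasible for a known constant $\mu\in(0,1]$. Then the ratio $q_{d+1}-\varepsilon$ is achievable by a feasible lottery. On this class of instances, polynomially many queries cannot guarantee a feasible lottery with ratio above $q_{d+1}+d\mu+\varepsilon$.*

*Proof:* Assume $\varepsilon<1$. Mix an optimal lottery with a lottery meeting the frequencies $(1+\mu)p_t$, giving the latter weight $\varepsilon/2$. The mixture meets the frequencies $(1+\varepsilon\mu/2)p_t$ and has utility at least $(1-\varepsilon/2)OPT$. Apply Theorem 2 to these frequencies with accuracy $\varepsilon\mu/4$. The output has the required utility, and it is feasible because $(1-\varepsilon\mu/4)(1+\varepsilon\mu/2)\ge1$.

For the second claim, divide the frequencies in Theorem 1 by $1+\mu$. This does not decrease $OPT$, and a feasible lottery for the new instance is $(1-\mu)$-fair for the old one. $\Box$

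## 4 A Feasible $(\kappa_d-\varepsilon)$-approximation Algorithm

The algorithm of Section 3 gives up the rewards of a few children in order to correct the count. To meet the frequencies exactly on every feasible instance, we construct oracles that keep the reward in full.

**Theorem 3.** *For fixed $d$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a feasible lottery for **Q** of utility at least $(\kappa_d-\varepsilon)OPT$.*

The theorem follows from the next lemma.

**Lemma 3.** *Suppose every child of $v$ has a $(\rho,1)$-oracle. Then for every sufficiently small fixed $\eta>0$, the node $v$ has a $\big(\frac{\rho}{1+\rho}-\eta,\,1\big)$-oracle.*

*Proof:* Choose a constant $\gamma\le\min\{\eta/3,1/4\}$ with $1/\gamma$ an integer. Set

$$L=1/\gamma^2,\qquad\rho'=(1-3\gamma)\rho,\qquad a=1/(1+\rho').$$

Add empty dummy children until the number $N_0$ of children is a multiple of $\gamma^{-L}$, and let $N_i=(1-\gamma)^iN_0$. Order the children uniformly at random. For $i=1,\dots,L$, block $i$ consists of the next $\gamma N_{i-1}$ children. Block $L+1$ contains the rest.

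*The algorithm.* Suppose a set $S$ has been chosen from the blocks before block $i$, and let $c_1,\dots,c_\ell$ be the children in block $i$. Put $a_j=a(1-\rho/N_{i-1})^{\ell-j}$ if $i\le L$, and $a_j=0$ if $i=L+1$. We fill a table, starting from $C_0[0]=\emptyset$. For $j=1,\dots,\ell$:

1. For each entry $C=C_{j-1}[s]$ and each count $0\le k'\le|c_j|$, call the oracle of $c_j$ with function $a_jg(\cdot\mid S\cup C)$ and count $k'$. If it returns $T$, then $C\cup T$ is a candidate for $C_j[s+k']$.
2. In each cell, keep a candidate $C'$ maximizing $a_jg(C'\mid S)+\sum_{j'\le j}\Phi_{c_{j'}}(C'\cap c_{j'})$.

Pass every set $S\cup C_\ell[s]$ to the next block. Starting from $S=\emptyset$, this produces at most $(n+1)^{L+1}$ final sets. Among those of size $k$, return one maximizing $g+\Phi_v$.

*The branch that follows $O$.* Fix a $k$-set $O$. Consider the branch that takes as many items from each block as $O$ does. Its final set has size $k$. Let $S_i$ be its set after block $i$, and let $O_i$ be the part of $O$ in later blocks. Define

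$$G_i=\mathbb Eg(S_i),\qquad Y_i=\mathbb Eg(O_i\mid S_i),\qquad Z_i=\mathbb E\sum_{c\in\text{block }i}\big(\Phi_c(S_i\cap c)-\Phi_c(O\cap c)\big).$$

*One block.* Fix $i\le L$, and write $S=S_{i-1}$ and $N=N_{i-1}$. Let $C_j$ be the entry of row $j$ with $|O\cap(c_1\cup\dots\cup c_j)|$ items.

The sets $S$ and $C_{j-1}$ depend only on the order before $c_j$ and on the coins of earlier oracle calls. Given this history, $c_j$ is uniform among the at most $N$ children not yet listed. Let $O^{(j)}$ be the part of $O$ in those children.

Given the first $i-1$ blocks, each remaining child is still unlisted at this step with probability at least $1-\gamma$. So (1) gives $\mathbb Eg(O^{(j)}\mid S)\ge(1-\gamma)Y_{i-1}$. By subadditivity and monotonicity,

$$\mathbb Eg(O\cap c_j\mid S\cup C_{j-1})\ \ge\ \frac{\mathbb Eg(O^{(j)}\mid S\cup C_{j-1})}N\ \ge\ \frac{(1-\gamma)Y_{i-1}-\mathbb Eg(C_{j-1}\mid S)}N. \tag{12}$$

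Define the potential

$$\Psi_j=a_jg(C_j\mid S)+\sum_{j'\le j}\big(\Phi_{c_{j'}}(C_j\cap c_{j'})-\Phi_{c_{j'}}(O\cap c_{j'})\big).$$

One candidate for $C_j$ extends $C_{j-1}$ by the oracle's output for the count $|O\cap c_j|$. Hence

$$\mathbb E\Psi_j\ge\mathbb E\Psi_{j-1}+(a_j-a_{j-1})\,\mathbb Eg(C_{j-1}\mid S)+\rho a_j\,\mathbb Eg(O\cap c_j\mid S\cup C_{j-1}).$$

We have $a_j-a_{j-1}=\rho a_j/N$, so the middle term cancels the negative term contributed by (12). Also $a_j\ge(1-\gamma)a$. Summing over the $\ell=\gamma N$ steps gives

$$a(G_i-G_{i-1})+Z_i\ge a\rho(1-\gamma)^2\,\gamma Y_{i-1}. \tag{13}$$

In the last block all $a_j$ vanish, and the same recursion gives $Z_{L+1}\ge0$.

*All blocks.* By monotonicity and (1), for $i\le L$,

$$G_i+Y_i=\mathbb Eg(S_i\cup O_i)\ge\mathbb Eg(S_{i-1}\cup O_i)\ge G_{i-1}+(1-\gamma)Y_{i-1}.$$

Let $Y=\gamma\sum_{i=0}^{L-1}Y_i$. Summing gives $G_L+Y_L\ge g(O)-Y$. The sequence $Y_i$ is nonincreasing, so $Y_L\le Y/(\gamma L)=\gamma Y$. Thus

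$$G_L\ge g(O)-(1+\gamma)Y. \tag{14}$$

Finally, use $1=a+a\rho'$ together with (13) and (14):

$$\begin{aligned}
\mathbb E\big[g(S_{L+1})+\Phi_v(S_{L+1})\big]-\Phi_v(O)
&\ge\Big(aG_L+\sum_{i\le L}Z_i\Big)+a\rho'G_L\\
&\ge a\rho(1-\gamma)^2Y+a\rho'\big(g(O)-(1+\gamma)Y\big)\\
&\ge\frac{\rho'}{1+\rho'}\,g(O).
\end{aligned}$$

The last step uses $(1-3\gamma)(1+\gamma)\le(1-\gamma)^2$. Since $\rho'/(1+\rho')\ge\rho/(1+\rho)-3\gamma$, the lemma follows. $\Box$

*Proof of Theorem 3:* At a node of height one, the reward depends only on the count. The greedy algorithm, which is a $(1-1/e)$-approximation under a cardinality constraint [17], is therefore a $(\kappa_0,1)$-oracle. The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $x\ge0$, and it sends $\kappa_h$ to $\kappa_{h+1}$. Applying Lemma 3 at the remaining levels, of which there are at most $d$, gives a $(\kappa_d-d\eta,1)$-oracle for the root. Lemma 1 with $\sigma=1$ completes the proof. $\Box$

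**Remark 1:** The algorithms use only that $I_t$ is a nonnegative function of $|S\cap V_t|$, and a group may carry several constraints. One may therefore prescribe the entire distribution of every group's count, provided some lottery realizes these distributions. Theorem 2 then matches each distribution within total variation distance $\varepsilon$, and Theorem 3 matches each exactly.

## 5 Conclusion

Quotas in expectation admit the ratio $1-1/e$ for any group structure. When quotas must be met with prescribed frequencies, each level of nesting applies the map $\rho\mapsto1-e^{-\rho}$ once more. The resulting ratio $q_{d+1}$ is optimal when the frequencies may be missed by an arbitrarily small constant fraction, or when they are feasible with an arbitrarily small constant margin. For exact frequencies with no margin, we have placed the optimal ratio between $\kappa_d$ and $q_{d+1}<2\kappa_d$, and we leave its exact value open.
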